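# A finite-sample likelihood inequality for robust dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust dynamic programming (DP) guards against estimation error by minimizing the value of a policy over a confidence region for the transition probabilities. The radius of the usual regions grows with the number of states. We show that this growth is unnecessary for a fixed stationary policy in a finite model with nonnegative rewards. Add to the data of each state-action pair one artificial transition that ends the process, and minimize the value over the models whose total log-likelihood is within $c$ of the maximum. We prove that this minimum exceeds the true value with probability at most $(1+e\lceil c\ln n\rceil)e^{-c}$, where $n$ bounds the number of observations at the initial state. The bound holds for any number of states, any discount factor and any sample sizes, provided the pairs are sampled in a fixed order and each sample size is settled before that sample is drawn. The exponential rate cannot be improved, and the weight of the artificial transition cannot be reduced. The minimum is a geometric program, and it yields an explicit empirical Bernstein inequality for the value. For discounted models with bounded rewards and fixed sample sizes, we also prove that Rectangular sets of log-likelihood radius $\ln(M/\delta)$ certify the robust *optimal* policy with confidence $1-\delta$, where $M$ is the number of state-action pairs.

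## 1 Introduction

The subject of this paper is the statistical guarantee offered by a robust dynamic program. In the formulation of Iyengar (2005) and Nilim and El Ghaoui (2005), each state-action pair carries a set of conditional measures, and a policy is judged by its smallest value over these sets. When the sets are built from data, the robust value is meant to be a lower confidence bound on the true value. The decision maker therefore needs to know how large the sets must be.

Iyengar chooses each set to cover the true conditional measure. On the scale of sample size times relative entropy, the radius is half a quantile of $\chi^2_{|\mathcal S|-1}$, which is about $|\mathcal S|/2$ for every pair. This calibration is asymptotic, and it concerns one pair at a time. It is also conservative, for two reasons. It covers a whole distribution in order to bound a single number, and Rectangularity lets the adversary spend the full radius at all pairs at once. The joint likelihood regions of Wiesemann et al. (2013) couple the pairs, but their radius grows with the total number of parameters.

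Wilks' theorem suggests that a single number should cost a single degree of freedom (Wilks, 1938; Owen, 2001). That theorem holds the model fixed while every sample size tends to infinity. In a large DP, many pairs have few observations and the value is a highly nonlinear function of the estimates. In fact, for the ordinary likelihood no radius independent of the number of states is valid at a given confidence level (Section 5.2).

We show that one artificial observation per pair repairs this failure. Let $\ell(Q)$ be the total log-likelihood that a model $Q$ loses relative to the best fit of the augmented data, and let $P$ be the true model. For a fixed stationary policy $\pi$, nonnegative rewards, and the sampling schemes of Assumption 1, our main result is

$$
\mathbf E\exp\Big(\min_Q\big\{\theta V^\pi(Q)+\ell(Q)\big\}\Big)\le \exp\big(\theta V^\pi(P)\big),\qquad \theta>0. \tag{1}
$$

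There is no remainder term, and no condition on mixing, coverage, horizon or sample size. It follows that a radius of about $\ln(1/\delta)+\ln\ln n$, *shared among all the pairs*, gives confidence $1-\delta$. The resulting set is not Rectangular, but minimizing over it is a convex problem. We also calibrate Rectangular sets for a policy that is optimized on the same data, assuming discounting, bounded rewards and fixed sample sizes.

Several lines of earlier work bear on these results. Calibration with one degree of freedom is known asymptotically for static robust optimization (Lam and Zhou, 2017; Duchi et al., 2021) and for off-policy evaluation (Dai et al., 2020). Mannor et al. (2007) approximate the bias and variance of the estimated value, Su et al. (2026) study the bootstrap, and Li et al. (2025) establish optimality of coupled relative entropy sets in the large deviations limit. Finite-sample guarantees have been obtained by covering every row of the transition matrix (Wang et al., 2020; Kueffner et al., 2026), by expansions whose remainders depend on the size of the model (Yin and Wang, 2020), and by importance sampling, whose variance can grow exponentially with the horizon (Thomas et al., 2015). To our knowledge, (1) gives the first finite-sample calibration of a likelihood region for the value that is free of both the number of states and the horizon.

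The proof draws on known ideas. An artificial observation at zero appears in Gaffke's (2005) test for a mean, and Tiapkin et al. (2022) use artificial transitions for exploration. Inequality (1) is an infimum convolution inequality in the spirit of Maurey (1991). Its central step compares a minimum with a sum of polynomial coefficients, as in the capacity bounds of Gurvits (2008).

Section 2 proves (1) and the resulting confidence bound. Section 3 treats the robust optimal policy. Section 4 shows how to compute the bound, and Section 5 gives examples showing that its constants are sharp. Section 6 concludes, and Appendix A discusses adaptively collected data.

## 2 Robust policy evaluation

The state space $\mathcal S$ and the action sets $\mathcal A(s)$ are finite. There is also a terminal state $\partial\notin\mathcal S$, at which every value function is zero. A *transition* is a pair $\xi=(r,s')$, consisting of a reward $r\ge0$ and a next state $s'\in\mathcal S\cup\{\partial\}$. We number the state-action pairs $j=1,\dots,M$. The true model $P=(p_1,\dots,p_M)$ lists their unknown transition laws.

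For a stationary, possibly randomized, policy $\pi$ and a discount factor $\lambda\in(0,1]$, let

$$
V^\pi(s;P)=\mathbf E^{P,\pi}_s\Big[\sum_{t\ge0}\lambda^t r_t\Big]\in[0,\infty].
$$

We fix an initial state $s_0$ and write $V^\pi(P)=V^\pi(s_0;P)$. Finite horizon problems with separate data for each epoch are included by making the epoch part of the state.

We observe $n_j\ge0$ transitions $\xi_{ji}=(r_{ji},s'_{ji})$, $i=1,\dots,n_j$, from pair $j$.

**Assumption 1 (Sampling)** *There are $\sigma$-fields $\mathcal G_1\subseteq\dots\subseteq\mathcal G_M$ such that $n_j$ and the data of pairs $1,\dots,j-1$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the transitions of pair $j$ are independent with law $p_j$. The number of transitions observed from $s_0$ is at most a constant $n\ge1$.*

Independent samples of fixed sizes satisfy this assumption. So do $n$ independent episodes of a finite horizon problem under any behavior policy, known or not: number the pairs in order of their epochs. Appendix A treats data from a single path.

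To each pair we add the artificial transition $\xi_{j0}=(0,\partial)$, and we put $N_j=n_j+1$. A *weight vector* $z_j$ has entries $z_{j0},\dots,z_{jn_j}>0$ that sum to $N_j$. It defines a transition law and a log-likelihood loss,

$$
q_j(z_j)=\frac1{N_j}\sum_{i=0}^{n_j}z_{ji}\,\delta_{\xi_{ji}},\qquad \ell_j(z_j)=-\sum_{i=0}^{n_j}\ln z_{ji}\ \ge 0 .
$$

When equal observations have equal weights, $\ell_j=N_jD(\hat p_j\|q_j)$, where $\hat p_j$ is the empirical measure of the augmented sample. This is the likelihood order of the arguments, which is the reverse of the order in Iyengar's relative entropy sets.

Write $Q(z)=(q_j(z_j))_j$ and $\ell(z)=\sum_j\ell_j(z_j)$. For $c>0$ define

$$
L^\pi_c=\min\big\{V^\pi(Q(z)):\ \ell(z)\le c\big\},\qquad \widehat V=V^\pi(Q(\mathbf 1)). \tag{2}
$$

Under $Q(z)$ every pair terminates with positive probability, so $V^\pi(Q(z))$ is finite and continuous in $z$. The sublevel sets of $\ell$ are compact, and $\ell$ vanishes only at $z=\mathbf 1$.

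A pair can be used repeatedly, so the value depends on its law through a ratio of two expectations. We begin with an inequality for such ratios.

**Lemma 1 (A single pair)** *Let $(w_i,b_i)$, $i=1,\dots,\nu$, be independent and identically distributed in $[0,\infty)\times[0,1]$, with means $\bar w<\infty$ and $\bar b>0$. Put $(w_0,b_0)=(0,1)$. For $\theta>0$ let*

$$
J=\min\Big\{\theta\,\frac{\sum_{i=0}^\nu z_iw_i}{\sum_{i=0}^\nu z_ib_i}-\sum_{i=0}^\nu\ln z_i:\ z>0,\ \sum_{i=0}^\nu z_i=\nu+1\Big\}.
$$

*Then $\mathbf E\,e^J\le\exp(\theta\bar w/\bar b)$.*

**Proof:** We construct a statistic $U$ with $\mathbf EU\le\exp(\theta\bar w/\bar b)$, and then show that $e^J\le U$ for every sample. Below, $I$ denotes a subset of $\{1,\dots,\nu\}$, and $i\notin I$ ranges over its complement in that set.

*Step 1: the statistic.* Put $T_\emptyset=1$, and for $|I|=k\ge1$ put

$$
T_I=\int_0^1\frac{t^{k-1}}{(k-1)!}\prod_{i\notin I}(1-tb_i)\,dt .
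$$

Define $U=\sum_I\theta^{|I|}\,T_I\prod_{i\in I}w_i$. By independence, the terms with $|I|=k\ge1$ have total expectation

$$
\binom{\nu}{k}(\theta\bar w)^k\int_0^1\frac{t^{k-1}}{(k-1)!}(1-t\bar b)^{\nu-k}\,dt\ \le\ \frac{(\theta\bar w/\bar b)^k}{k!}.
$$

The inequality follows by extending the range of integration to $[0,1/\bar b]$, which gives a beta integral. Summing over $k$ yields $\mathbf EU\le\exp(\theta\bar w/\bar b)$.

*Step 2: the minimizer.* Fix the sample. The objective tends to infinity at the boundary, so a minimizer $z$ exists. Define

$$
H=\sum_{i=0}^\nu z_ib_i,\qquad u=\frac1H\sum_{i=0}^\nu z_iw_i,\qquad \mu=\frac\theta H,\qquad \beta=\mu u .
$$

Stationarity says that $1/z_i-\mu(w_i-ub_i)$ does not depend on $i$. Multiplying by $z_i$ and summing shows that the common value is one. Hence

$$
1/z_i=1-\beta b_i+\mu w_i,\qquad i=0,\dots,\nu. \tag{3}
$$

In particular $1/z_0=1-\beta$, so $0\le\beta<1$. Put $m=\beta H$ and $g=(1-\beta)H>0$. Since $\theta u=m$,

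$$
J=m+\ln(1-\beta)-\sum_{i=1}^\nu\ln z_i. \tag{4}
$$

*Step 3: a lower bound on $U$.* Let $\gamma_i=b_i(1-\beta)/(1-\beta b_i)\in[0,1]$. For $t\in[0,1)$, the weighted inequality of arithmetic and geometric means gives

$$
\frac{1-tb_i}{1-\beta b_i}=(1-\gamma_i)+\gamma_i\frac{1-t}{1-\beta}\ \ge\ \Big(\frac{1-t}{1-\beta}\Big)^{\gamma_i}.
$$

With $G_I=1+\sum_{i\notin I}\gamma_i$, it follows that

$$
T_I\ \ge\ (1-\beta)^{1-G_I}\,\frac{\Gamma(G_I)}{\Gamma(G_I+|I|)}\prod_{i\notin I}(1-\beta b_i). \tag{5}
$$

For nonempty $I$ this uses the beta integral. For empty $I$ it is the preceding inequality at $t=0$.

Now choose $I$ at random, including each $i\ge1$ independently with probability $\eta_i=\mu w_iz_i$. By (3), $1-\eta_i=(1-\beta b_i)z_i>0$. Write $\mathbf E_I$ for expectation over this choice. Since $\theta=\mu H$, (5) gives

$$
U\prod_{i=1}^\nu z_i\ \ge\ \mathbf E_I\Big[H^{|I|}(1-\beta)^{1-G_I}\frac{\Gamma(G_I)}{\Gamma(G_I+|I|)}\Big].
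$$

Moreover,

$$
\mathbf E_I|I|=\sum_{i\ge1}\eta_i=m,\qquad \mathbf E_IG_I=1+(1-\beta)\sum_{i\ge1}z_ib_i=g .
$$

Apply Jensen's inequality to the logarithm, and then to the convex function $\ln\Gamma$. We obtain

$$
\ln U+\sum_{i=1}^\nu\ln z_i\ \ge\ m\ln H+(1-g)\ln(1-\beta)+\ln\Gamma(g)-\mathbf E_I\ln\Gamma(G_I+|I|). \tag{6}
$$

*Step 4: comparison with a Poisson variable.* Since $g+m=H$,

$$
G_I+|I|=H+\sum_{i\ge1}(1-\gamma_i)(\mathbf 1_{i\in I}-\eta_i).
$$

The expectation of a convex function of this sum does not decrease when a factor $1-\gamma_i$ is replaced by one, because the summands are independent and centered. Nor does it decrease when $\mathbf 1_{i\in I}$ is then replaced by an independent Poisson variable of mean $\eta_i$. Indeed, at every integer a convex function lies on or above the line through its values at $0$ and $1$. Throughout these replacements the sum stays at least $H-m=g>0$.

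Let $Y_t$ be a Poisson process of unit rate. Using $\Gamma(x+1)=x\Gamma(x)$ and Jensen's inequality,

$$
\begin{aligned}
\mathbf E_I\ln\Gamma(G_I+|I|)-\ln\Gamma(g)
&\le\mathbf E\ln\Gamma(g+Y_m)-\ln\Gamma(g)=\int_0^m\mathbf E\ln(g+Y_t)\,dt\\
&\le\int_0^m\ln(g+t)\,dt=H\ln H-g\ln g-m .
\end{aligned}
$$

Because $1-\beta=g/H$, we have $m\ln H-g\ln(1-\beta)=H\ln H-g\ln g$. The right side of (6) is therefore at least $m+\ln(1-\beta)$. By (4), $\ln U\ge J$. ■

Lemma 1 loses no constant factor. It can therefore be applied to every pair in turn without any dependence on their number.

**Theorem 1 (Likelihood inequality)** *Suppose Assumption 1 holds and the stationary policy $\pi$ is fixed in advance. Then, for every $\theta>0$,*

$$
\mathbf E\exp\Big(\min_z\big\{\theta V^\pi(Q(z))+\ell(z)\big\}\Big)\le\exp\big(\theta V^\pi(P)\big). \tag{7}
$$

*Moreover, $\mathbf E\widehat V\le V^\pi(P)$.*

**Proof:** Let $V_j(z_1,\dots,z_j)$ be the value at $s_0$ when pairs $1,\dots,j$ have the laws $q_1(z_1),\dots,q_j(z_j)$ and all other pairs have their true laws. Define

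$$
\Phi_j=\inf\Big\{\theta V_j(z_1,\dots,z_j)+\sum_{k\le j}\ell_k(z_k)\Big\},
$$

where the infimum is over rational weight vectors, so that $\Phi_j$ is measurable. Then $\Phi_0=\theta V^\pi(P)$, and by continuity $\Phi_M$ is the minimum in (7). It suffices to prove

$$
\mathbf E[e^{\Phi_j}\mid\mathcal G_j]\le e^{\Phi_{j-1}}. \tag{8}
$$

Condition on $\mathcal G_j$, and fix rational $z_1,\dots,z_{j-1}$ for which $V_{j-1}$ is finite. If there are none, (8) is trivial. All laws except that of pair $j$ are now fixed. Let $\tau$ be the first epoch at which pair $j$ is used, and put

$$
f(s)=\mathbf E_s\Big[\sum_{t<\tau}\lambda^tr_t\Big],\qquad h(s)=\mathbf E_s[\lambda^\tau\mathbf 1_{\tau<\infty}],\qquad f(\partial)=h(\partial)=0 .
$$

These functions do not depend on the law of pair $j$. Define $w(r,s')=r+\lambda f(s')$ and $b(r,s')=1-\lambda h(s')$. If pair $j$ has law $q$, then splitting the path at its successive uses shows that the value is

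$$
f(s_0)+h(s_0)\sum_{k\ge0}\big(1-\mathbf E^q[b]\big)^k\,\mathbf E^q[w],
$$

with the convention $0\cdot\infty=0$. The artificial transition has $(w,b)=(0,1)$.

If $h(s_0)=0$ or $\mathbf E^{p_j}[w]=0$, then $V_j=f(s_0)=V_{j-1}$ almost surely, and we take $z_j=\mathbf 1$. Otherwise, finiteness of $V_{j-1}$ implies $\mathbf E^{p_j}[w]<\infty$ and $\mathbf E^{p_j}[b]>0$. The series then equals $\mathbf E^q[w]/\mathbf E^q[b]$, and Lemma 1 applies with $\theta h(s_0)$ in place of $\theta$. In both cases,

$$
\mathbf E[e^{\Phi_j}\mid\mathcal G_j]\le\exp\Big(\theta V_{j-1}(z_1,\dots,z_{j-1})+\sum_{k<j}\ell_k(z_k)\Big).
$$

Taking the infimum over the countably many choices of $z_1,\dots,z_{j-1}$ proves (8), and hence (7).

By Jensen's inequality, (7) gives $\mathbf E\min_z\{V^\pi(Q(z))+\ell(z)/\theta\}\le V^\pi(P)$. A minimizer satisfies $\ell(z)\le\theta\widehat V$, so it tends to $\mathbf 1$ as $\theta\downarrow0$. The minimum therefore increases to $\widehat V$, and monotone convergence gives the last assertion. ■

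For any $\theta$ chosen in advance, Markov's inequality now shows that

$$
\min_z\Big\{V^\pi(Q(z))+\frac{\ell(z)-\ln(1/\delta)}{\theta}\Big\}
$$

is a lower confidence bound of level $1-\delta$. To pass from this penalty to the constraint in (2), we need convexity. The argument is the classical one for sums of log-convex functions (Kingman, 1961).

**Lemma 2 (Convexity)** *In the coordinates $y_{ji}=\ln z_{ji}$, $i\ge1$, the set of weights is convex and $\ell$ is convex. If $\widehat V>0$, then $\ln V^\pi(Q(z))$ is finite and convex.*

**Proof:** The domain is given by $\sum_{i\ge1}e^{y_{ji}}<N_j$ for all $j$, and

$$
\ell_j=-\sum_{i\ge1}y_{ji}-\ln\Big(N_j-\sum_{i\ge1}e^{y_{ji}}\Big).
$$

Both are convex. Expand the value as a sum over finite paths, each weighted by its discounted last reward. Paths that use an artificial transition contribute zero. The value is thus a nonnegative combination of exponentials of linear functions of $y$. By Hölder's inequality its logarithm is convex, unless the value is identically zero. ■

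**Theorem 2 (Confidence bound)** *Under the hypotheses of Theorem 1, for every $c>0$,*

$$
\mathbf P\big(L^\pi_c>V^\pi(P)\big)\le\epsilon(c,n):=\big(1+e\lceil c\ln n\rceil\big)e^{-c}.
$$

**Proof:** Write $V=V^\pi(P)$. The case $V=\infty$ is trivial. If $V=0$, then $L_c^\pi\le\widehat V=0$ almost surely, by Theorem 1. Assume $0<V<\infty$. Put $\varphi(0)=0$, and for $k>0$ put

$$
\varphi(k)=\inf_z\Big\{\ell(z)+k\ln\frac{V^\pi(Q(z))}{V}\Big\}.
$$

Since $\ln x\le x-1$, Theorem 1 with $\theta=k/V$ gives

$$
\mathbf E\,e^{\varphi(k)}\le1. \tag{9}
$$

Consider a sample with $L^\pi_c>V$, so that $\widehat V>0$. Starting from $z=\mathbf 1$, multiply the weights of all real transitions out of $s_0$ by $\eta\in(0,1)$, and give the remaining weight to the artificial ones. The resulting value is at most $\eta\widehat V$, and the loss is at most $n\ln(1/\eta)$. Letting $\eta\downarrow0$ shows that $\varphi(k)=-\infty$ for $k>n$. It also shows that the problem

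$$
\inf\big\{\ell(z):\ \ln V^\pi(Q(z))\le\ln V\big\}
$$

is strictly feasible. This problem is convex by Lemma 2, and its value is at least $c$. Lagrangian duality provides $k^*\in(0,n]$ with $\varphi(k^*)\ge c$.

If $k^*\le1$, then $c\le k^*\ln(\widehat V/V)$, so $\widehat V\ge e^cV$. By Theorem 1 this has probability at most $e^{-c}$.

Otherwise, one of the $\lceil c\ln n\rceil$ numbers $k_i=e^{i/c}$, $0\le i<\lceil c\ln n\rceil$, satisfies $k_i<k^*\le k_ie^{1/c}$. Since $\varphi$ is concave and $\varphi(0)=0$,

$$
\varphi(k_i)\ge e^{-1/c}c\ge c-1 .
$$

By (9), each of these events has probability at most $e^{1-c}$. A union bound completes the proof. ■

**Corollary 1** *Suppose Assumption 1 holds.*

*(a) For a fixed stationary policy, the smallest value over the Rectangular set $\{z:\ell_j(z_j)\le c\text{ for all }j\}$ exceeds the true value with probability at most $\epsilon(c,n)$.*

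*(b) Let $\Pi$ be a finite class of stationary policies fixed in advance. With probability at least $1-|\Pi|\epsilon(c,n)$, we have $L_c^\pi\le V^\pi(P)$ for every $\pi\in\Pi$, and hence for any member selected using the data.*

**Proof:** The set in (a) contains $\{z:\ell(z)\le c\}$. Part (b) is a union bound. ■

Thus the evaluation of a given policy needs no correction for the number of pairs.

## 3 Robust optimal policies

For the class of all deterministic stationary policies, Corollary 1(b) adds about $\sum_s\ln|\mathcal A(s)|$ to the shared radius. It does not provide a recursion for finding the best policy. In this section we return to Rectangular sets, which do.

Assume $\lambda<1$, and choose radii $c_j>0$. For a function $x$ on transitions, put

$$
\rho_j(x)=\min\big\{\mathbf E^{q_j(z_j)}[x]:\ \ell_j(z_j)\le c_j\big\}.
$$

The robust Bellman equation is

$$
v(s)=\max_{a\in\mathcal A(s)}\rho_{(s,a)}\big(r+\lambda v(s')\big),\qquad s\in\mathcal S. \tag{10}
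$$

Its right side is monotone and is a contraction of modulus $\lambda$ in the maximum norm (Iyengar, 2005). Let $v^*$ be its solution, and let $\pi^*$ choose a maximizing action in each state.

We first need a bound for one fixed function. The maximal inequality in the following proof is due to Ming et al. (2026). We include a short argument for completeness.

**Lemma 3** *Let $n_j$ be fixed, and let $x\ge0$ be a fixed bounded function with $x(0,\partial)=0$. Then $\mathbf P\big(\rho_j(x)>\mathbf E^{p_j}[x]\big)\le e^{-c_j}$.*

**Proof:** The case $\mathbf E^{p_j}[x]=0$ is trivial. Otherwise put $y_i=x(\xi_{ji})/\mathbf E^{p_j}[x]-1$, so that $y_0=-1$. Let $W(\beta)=\prod_{i\ge1}(1+\beta y_i)$ for $\beta\in[0,1]$.

Suppose $\rho_j(x)>\mathbf E^{p_j}[x]$. Then $\sum_{i\ge0}y_i>0$, so $\sum_{i\ge0}\ln(1+\beta y_i)$ has a maximizer $\beta\in(0,1)$. The weights $z_i=1/(1+\beta y_i)$ satisfy $\sum_i z_iy_i=0$ and $\sum_i z_i=N_j$. They give $x$ its true mean, so their loss exceeds $c_j$. Hence $W(\beta)>e^{c_j}$.

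Let $\tau$ be the first $\beta\in[0,1]$ with $W(\beta)\ge e^{c_j}$, and let $\tau=\infty$ if there is none. Then

$$
W(\tau\wedge1)=1+\int_0^1\sum_{i\ge1}\mathbf 1_{\tau>\beta}\;y_i\prod_{k\ge1,\,k\ne i}(1+\beta y_k)\,d\beta .
$$

Given the other observations, $\mathbf 1_{\tau>\beta}$ is nonincreasing in $y_i$, and $y_i$ has mean zero. Each term therefore has nonpositive expectation. It follows that $e^{c_j}\mathbf P(\tau\le1)\le\mathbf EW(\tau\wedge1)\le1$. ■

Lemma 3 cannot be applied directly to $v^*$, which depends on the data. Petrik and Russel (2019) address this difficulty in a Bayesian setting. Agarwal et al. (2020) and Li et al. (2024) handle it by fixing the value at one state and taking a union bound over a grid of such values. We use the same device, and observe that monotonicity reduces the grid to a single point.

**Theorem 3 (Confidence in the robust optimal policy)** *Suppose $\lambda<1$, the rewards are bounded, the sample sizes are fixed, and all observed transitions are independent. Then*

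$$
\mathbf P\Big(V^{\pi^*}(s;P)\ge v^*(s)\ \text{ for all }s\in\mathcal S\Big)\ge1-\sum_{j=1}^Me^{-c_j}.
$$

*In particular, $c_j=\ln(M/\delta)$ gives confidence $1-\delta$ for every such discount factor and all sample sizes.*

**Proof:** Fix $j=(s,a)$. For $u\ge0$, let $v^u$ solve (10) at all states other than $s$, with $v^u(s)=u$. This family does not depend on the data of pair $j$. Monotonicity and contraction give $v^u\ge0$ and

$$
0\le v^{u'}-v^u\le u'-u\qquad\text{for }u'\ge u .
$$

Put $x^u(r,s')=r+\lambda v^u(s')$. Both maps $u\mapsto\mathbf E^{p_j}[x^u]$ and $u\mapsto\rho_j(x^u)$ are contractions of $[0,\infty)$. Let $u_j$ be the fixed point of the first. Conditionally on the other pairs' data, $x^{u_j}$ is a fixed function. By Lemma 3, with probability at least $1-e^{-c_j}$,

$$
\rho_j(x^{u_j})\le u_j. \tag{11}
$$

Suppose (11) holds for all $j$. Take $j=(s,\pi^*(s))$ and $u=v^*(s)$. Then $v^u=v^*$ and $u=\rho_j(x^u)$. If $u>u_j$, (11) would give

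$$
u\le u_j+\lambda(u-u_j)<u .
$$

Hence $u\le u_j$, and so

$$
\mathbf E^{p_j}[r+\lambda v^*(s')]=\mathbf E^{p_j}[x^u]\ge u_j-\lambda(u_j-u)\ge v^*(s).
$$

This holds at every state. Iterating it under the true model and the policy $\pi^*$ gives $V^{\pi^*}(\cdot\,;P)\ge v^*$. ■

## 4 Tractable forms of the bound

Policy evaluation over general convex sets that are not Rectangular is NP-hard (Wiesemann et al., 2013). The set in (2) is easier because the adversary may send probability to $\partial$.

### 4.1 A geometric program

Geometric programs have been used for parametric Markov models by Cubuktepe et al. (2017). Here such a formulation is exact.

**Lemma 4** *With $v(\partial)=0$, the number $L_c^\pi$ is the infimum of the following geometric program in the positive variables $v(s)$ and $z_{ji}$:*

$$
\begin{array}{ll}
\text{minimize}& v(s_0)\\[2pt]
\text{subject to}&\displaystyle\sum_{j=(s,a)}\frac{\pi(a\mid s)}{N_j}\sum_{i\ge1}z_{ji}\big(r_{ji}+\lambda v(s'_{ji})\big)\le v(s),\quad s\in\mathcal S,\\[2pt]
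&\displaystyle\sum_{i\ge0}z_{ji}\le N_j,\quad j=1,\dots,M,\qquad \prod_{j,i}z_{ji}^{-1}\le e^c .
\end{array}
$$

**Proof:** Increasing $z_{j0}$ preserves feasibility, so we may assume that each $z_j$ is a weight vector. Iterating the first constraint gives $v\ge V^\pi(\cdot\,;Q(z))$. Conversely, if $\ell(z)\le c$, then $v=V^\pi(\cdot\,;Q(z))+\eta$ is feasible for every $\eta>0$. ■

The program is convex in the logarithms of its variables. Its size is linear in the number of pairs and observations.

### 4.2 A bound in closed form

Let $\hat v$ be the value function of $\pi$ under $Q(\mathbf 1)$. Let $\hat d_j$ be the expected discounted number of uses of pair $j$ in that model, starting from $s_0$. Each is obtained by solving one linear system. Put $x_{ji}=r_{ji}+\lambda\hat v(s'_{ji})$, so that $x_{j0}=0$, and let $\bar x_j$ be the average of $x_{j0},\dots,x_{jn_j}$. Define

$$
\hat\sigma^2=\sum_j\frac{\hat d_j^{\,2}}{N_j^2}\sum_{i\ge0}(x_{ji}-\bar x_j)^2,\qquad B=\max_{j,i}\frac{\hat d_jx_{ji}}{N_j}.
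$$

**Theorem 4 (Empirical Bernstein inequality)** *For every sample, $L_c^\pi\ge\widehat V-\hat\sigma\sqrt{2c}-2Bc$. Consequently, under the hypotheses of Theorem 1, with probability at least $1-\epsilon(c,n)$,*

$$
V^\pi(P)\ge\widehat V-\hat\sigma\sqrt{2c}-2Bc. \tag{12}
$$

**Proof:** Differentiating the linear equations for the value gives $\partial V^\pi/\partial\ln z_{ji}=\hat d_jx_{ji}/N_j$ at $z=\mathbf 1$, for $i\ge1$. The value is convex in these coordinates, by the proof of Lemma 2. Put $\alpha_{ji}=\hat d_j(x_{ji}-\bar x_j)/N_j\le B$. Whenever $\ell(z)\le c$,

$$
V^\pi(Q(z))-\widehat V\ \ge\ \sum_{j,i}\alpha_{ji}\ln z_{ji}-\sum_j\frac{\hat d_j\bar x_j}{N_j}\ell_j(z_j)\ \ge\ \sum_{j,i}\alpha_{ji}\ln z_{ji}-Bc ,
$$

where the sums include $i=0$. If $\hat\sigma=0$, we are done.

Otherwise note that, for $t<1$ and $\zeta>0$,

$$
-t\ln\zeta\le(\zeta-1-\ln\zeta)+\chi(t),\qquad \chi(t)=t+(1-t)\ln(1-t),
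$$

as one sees by maximizing over $\zeta$. We have $\chi(0)=\chi'(0)=0$ and $\chi''(t)=1/(1-t)$. Hence $\chi(t)\le t^2/(2(1-\theta B))$ whenever $\theta>0$ and $t\le\theta B<1$.

Apply these inequalities with $t=\theta\alpha_{ji}$ and $\zeta=z_{ji}$, and sum. Since $\sum_{j,i}(z_{ji}-1-\ln z_{ji})=\ell(z)$ and $\sum_{j,i}\alpha_{ji}^2=\hat\sigma^2$,

$$
-\sum_{j,i}\alpha_{ji}\ln z_{ji}\le\frac c\theta+\frac{\theta\hat\sigma^2}{2(1-\theta B)} .
$$

The choice $1/\theta=B+\hat\sigma/\sqrt{2c}$ makes the right side $\hat\sigma\sqrt{2c}+Bc$. ■

The quantity $\hat\sigma^2$ is the delta method estimate of the variance of the value (compare Mannor et al., 2007). Thus (12) is the familiar normal approximation, with the normal quantile replaced by $\sqrt{2c}$ and with two explicit corrections: the term $2Bc$, and the downward shift that the artificial transitions cause in $\widehat V$. In a fixed discounted model with bounded rewards and sample sizes proportional to $n$, these are $O(c/n)$ and $O(1/n)$. When frequently used pairs have few observations, the bound remains valid but may be weak.

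## 5 Examples

### 5.1 The size of the radius

Consider a model with 100 states and two actions per state, and a confidence level of $0.95$. The $\chi^2$ calibration assigns a radius of about $62$ to *each* pair. For a fixed policy and $n\le10^6$, Theorem 2 allows a *total* radius of $9$, since $\epsilon(9,10^6)<0.043$. For the robust optimal policy, Theorem 3 allows $\ln4000<8.3$ per pair.

The leading order of these radii cannot be reduced. Take a single pair that pays $1$ with probability $p$, pays $0$ otherwise, and terminates. If all $n$ observed rewards equal $1$, then $L_c^\pi=1-\zeta_n/(n+1)$, where $\zeta_n>1$ solves

$$
-\ln\zeta_n-n\ln\frac{n+1-\zeta_n}{n}=c .
$$

As $n\to\infty$, $\zeta_n$ tends to the root $\zeta>1$ of $\zeta-1-\ln\zeta=c$, and $\zeta\le2(c+1)$. Choose $p=1-\zeta_n/(n+1)-n^{-2}$. The bound then fails with probability at least

$$
p^n\longrightarrow e^{-\zeta}=\frac{e^{-c-1}}{\zeta}\ge\frac{e^{-c}}{2e(c+1)} .
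$$

Hence the exponential rate in Theorem 2 is exact. With $M$ disjoint copies of this state and $c_j=c$, the conclusion of Theorem 3 holds with limiting probability at most $(1-e^{-\zeta})^M$. For $\delta\le1/2$, a common radius must therefore be at least $(1-o(1))\ln(M/\delta)$ as $M/\delta\to\infty$.

### 5.2 The weight of the artificial transition

Suppose the artificial transition is counted only $\kappa\in[0,1)$ times, both in $\hat p_j$ and in the loss $(n_j+\kappa)D(\hat p_j\|q_j)$. The case $\kappa=0$ is the ordinary likelihood. We show that no radius that is $o(|\mathcal S|)$ is then valid.

Let $\lambda=1$, and let $s_0$ move uniformly to one of $m$ states with no reward. Each of these states pays $1$ and stays in place with probability $1/2$; otherwise it pays $0$ and terminates. The true value is $1$.

Observe $\nu$ transitions from each of the $m$ states. If $K$ of them terminate, the fitted value of that state is $(\nu-K)/(K+\kappa)$, which may be infinite. The binomial identity $\mathbf E[(\nu-K)/(K+1)]=1-2^{-\nu}$ gives

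$$
\mathbf E\,\frac{\nu-K}{K+\kappa}\ \ge\ 1-2^{-\nu}+\frac{(1-\kappa)\nu}{2(\nu+1)^2}.
$$

Fix $\nu$ so that the right side exceeds one. Let $X_j$ be the smallest value of state $j$ over laws with loss at most $\eta$, truncated at $C$. By monotone convergence, we can fix $\eta>0$ and $C<\infty$ with $\mathbf EX_j>1$.

A model with total loss at most $c$ has loss above $\eta$ at no more than $c/\eta$ states. The average of its $m$ truncated values is therefore at least

$$
\frac1m\sum_jX_j-\frac{Cc}{\eta m}.
$$

Observe $m^2$ transitions from $s_0$, and let $m\to\infty$ with $c=o(m)$. By Pinsker's inequality, all feasible laws at $s_0$ approach the uniform law in total variation, in probability. By the law of large numbers, the robust value exceeds the true value with probability tending to one. Thus one artificial transition suffices, and no smaller weight does.

## 6 Conclusion

A set of models need not contain the truth in order to certify a policy. It only needs to contain a model in which the policy does no better. For a fixed stationary policy with nonnegative rewards, and under Assumption 1, we have shown that the augmented likelihood region does so at a radius independent of the number of states and of the horizon. For the robust optimal policy of a discounted model with bounded rewards and fixed sample sizes, a logarithmic radius per pair suffices.

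Two questions remain open. The first is whether the factor multiplying $e^{-c}$ in Theorem 2 can be removed when all sample sizes are fixed. Appendix A shows that some dependence on $n$ is necessary under Assumption 1. The second is whether all the transitions of a single path, generated by a fixed Markov policy, can be used without setting quotas.

## A Consequences of adaptive sampling

**Quotas.** Suppose the data come from one or more paths, with actions chosen in any way based on past observations. Such data can be generated by drawing in advance an infinite independent list of transitions for each pair, and reading the next entry whenever that pair is used.

Fix quotas $n_j$ beforehand. Keep the first $n_j$ observations of pair $j$, and replace each missing one by $(0,\partial)$. Rewards are nonnegative, so for every $z$ the resulting value is at most the value computed from the first $n_j$ entries of the lists. Those entries satisfy Assumption 1. Hence Theorems 1, 2 and 4 and Corollary 1 hold for the padded data.

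**Dependence on $n$.** Let $\lambda=1$, and let $s_0$ move uniformly to one of $m$ states with no reward. Each of these pays a fair Bernoulli reward and terminates. Observe $n$ transitions from $s_0$. For $j=1,2,\dots$, observe $\nu_j=\lceil n^{1-j/(m+1)}\rceil$ transitions from state $j$, until a sample mean first exceeds $\frac12+(\sqrt{2c}+1)/\sqrt{\nu_j}$. Give every later state $n$ observations. This scheme satisfies Assumption 1.

Fix $c$ and $m$, and let $n\to\infty$. By the central limit theorem, some sample mean exceeds its threshold with limiting probability $1-(1-p_c)^m$, where $p_c>0$ depends only on $c$. If this first happens at $j$, every other sample is of larger order than $\nu_j$. Therefore

$$
\widehat V-\tfrac12\ge\frac{\sqrt{2c}+1+o_P(1)}{m\sqrt{\nu_j}},\qquad \hat\sigma\le\frac{1+o_P(1)}{m\sqrt{\nu_j}},\qquad B=O(1/\nu_j).
$$

By Theorem 4, $L_c^\pi>1/2$ on this event, apart from a set of vanishing probability. Since $m$ is arbitrary, no radius independent of $n$ is valid under Assumption 1.

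**Optimized policies.** The fixed sample sizes in Theorem 3 cannot be replaced by Assumption 1. Let $\lambda<1$, and let $s_0$ move uniformly to one of $m$ states with no reward, where $m$ is even. Each of these has two actions, which pay $1$ and $1/2$ respectively and terminate. Observe $\nu=m/2$ transitions from $s_0$. At every state that occurs among them, observe the first action $\nu$ times and never the second. At all other states, do the reverse.

The robust optimal policy uses the observed action, so its true value is at most $3\lambda/4$. By the inequality of arithmetic and geometric means, weights with $\ell_j\le c$ give the real observations of a sampled pair total probability at least

$$
\varrho=\frac{\nu}{\nu+1}\exp\Big(-\frac{c+\ln(\nu+1)}{\nu}\Big).
$$

Thus $v^*(s_0)\ge\lambda\varrho^2$, which exceeds $3\lambda/4$ when $c\le m/20$ and $m$ is large. When both the policy and the sample sizes depend on the data, a radius of order $|\mathcal S|$, as in Iyengar's calibration, can be necessary.

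## References

Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

Cubuktepe, M., Jansen, N., Junges, S., Katoen, J.-P., Papusha, I., Poonawala, H. A., and Topcu, U. (2017). Sequential convex programming for the efficient verification of parametric MDPs. *TACAS*.

Dai, B., Nachum, O., Chow, Y., Li, L., Szepesvári, C., and Schuurmans, D. (2020). CoinDICE: Off-policy confidence interval estimation. *NeurIPS*.

Duchi, J. C., Glynn, P. W., and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.*, 46.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, 14.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. *Electron. J. Combin.*, 15.

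Iyengar, G. (2005). Robust dynamic programming. *Math. Oper. Res.*, 30. Also CORC Tech Report TR-2002-07.

Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quart. J. Math.*, 12.

Kueffner, K., Meggendorfer, T., Weininger, M., and Wienhöft, P. (2026). Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.

Lam, H. and Zhou, E. (2017). The empirical likelihood approach to quantifying uncertainty in sample average approximation. *Oper. Res. Lett.*, 45.

Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*, 52.

Li, M., Kuhn, D., and Sutter, T. (2025). Towards optimal offline reinforcement learning. arXiv:2503.12283.

Mannor, S., Simester, D., Sun, P., and Tsitsiklis, J. N. (2007). Bias and variance approximation in value function estimates. *Management Sci.*, 53.

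Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.*, 1.

Ming, J., Shen, Y., and Wang, R. (2026). Optimized combination of independent or simultaneous e-values. Preprint.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53.

Owen, A. B. (2001). *Empirical Likelihood.* Chapman & Hall/CRC.

Petrik, M. and Russel, R. H. (2019). Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. *NeurIPS*.

Su, Z., Banerjee, I., and Klabjan, D. (2026). Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.

Thomas, P. S., Theocharous, G., and Ghavamzadeh, M. (2015). High-confidence off-policy evaluation. *AAAI*.

Tiapkin, D., Belomestny, D., Moulines, E., Naumov, A., Samsonov, S., Tang, Y., Valko, M., and Ménard, P. (2022). From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. *ICML*.

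Wang, J., Gao, R., and Zha, H. (2020). Reliable off-policy evaluation for reinforcement learning. arXiv:2011.04102.

Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Math. Oper. Res.*, 38.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.*, 9.

Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
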